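# When Graph Structure Tractably Helps Classification: Hardness and Semidefinite Recovery Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahriari-Mehr, Aliakbari, Graell i Amat and Panahi showed that one convex problem, coupling a graph with node losses, recovers latent classes under weaker conditions than they can certify for either source alone. That problem ranges over infinitely many atoms, so convexity leaves a question open: can its benefit be obtained in polynomial time? We show that the problem itself is strongly NP-hard, for the squared loss, on almost noiseless graphs, and arbitrarily close to the certified region. We then introduce a polynomial-size semidefinite relaxation, which is exact for the squared loss with scalar features. For strongly convex losses, it achieves perfect recovery under strictly weaker conditions than the known strongly convex guarantee for the intractable problem. Finally, for the squared loss and every arrangement of class means, we determine the tolerable graph noise of both problems up to absolute constants, and the two agree. Thus the unified problem is intractable, but its worst-case recovery power is available in polynomial time.

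## 1 Introduction

A node classifier can draw on two sources of evidence: the edges of a graph, and the features and labels attached to its nodes. Shahriari-Mehr et al. [1] gave a deterministic account of how these sources reinforce each other. Their *unified problem* writes a denoised adjacency matrix as a sum of rank-one atoms, attaches a parameter to each atom, and charges each node for the atoms that cover it.

The unified problem is convex in the atom weights, but there is a continuum of atoms. The solver in [1, App. F] selects them through a nonconvex subproblem, without a guarantee of global optimality. This raises a question: *can the benefit that the unified problem certifies be obtained in polynomial time?*

We show that the problem cannot be solved efficiently unless P = NP, and that one does not need to solve it. Our contributions are the following.

- **Hardness next to the certified region.** Solving the unified problem is strongly NP-hard, and deciding whether it recovers a given partition is coNP-hard (Thm. 4.1). In the hard instances every class is a clique. Reducing the weight of the node term by any fixed fraction puts them inside the region certified in [1].
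- **A semidefinite relaxation.** We replace the atoms by two matrix moments per coordinate. For the squared loss, the relaxation is exact in dimension one and gives a constant-factor approximation in every dimension (Thm. 4.3).
- **Stronger recovery guarantees for the tractable problem.** The relaxation recovers the classes wherever the strongly convex guarantee of [1] applies, and under a strictly smaller separation (Thm. 5.1 and Cor. 5.2). Under strict inequalities we also obtain uniqueness and stability.
- **The worst-case threshold.** One number, the *overlap* of the class means, determines the tolerable graph noise up to constants (Thms. 5.3 and 5.4). The relaxation attains this threshold, and no tuning of the unified problem improves its order.

**Paper roadmap.** Sec. 3 recalls the unified problem and its known guarantee. Sec. 4 gives the hardness result and the relaxation. Sec. 5 establishes the recovery guarantees and their converse.

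## 2 Related work

**Joint use of graphs and node information.** The closest work is [1], which combines nuclear-norm graph clustering [2] with sum-of-norms clustering [3]. We reuse its graph multipliers and fusion subgradients. Its certificate is checked atom by atom, so it does not directly apply to a relaxation. Yan and Sarkar [4] add a kernel matrix to the adjacency matrix in a semidefinite program, and Braun et al. [5] analyze an iterative method. Both assume a stochastic block model.

**Hardness of convex formulations.** Atomic norms can be intractable [6]. We start from the Motzkin–Straus theorem [7], whose use for polynomial optimization on the sphere is standard [8]. Our task is to realize such a polynomial using only squared distances and an unweighted, almost noiseless graph. Conlon et al. [9] prove hardness of a related attainability question in quantum estimation, where the input is a general matrix model.

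**Matrix-fractional relaxations and convex roofs.** Matrix-fractional penalties appear in clustered multi-task learning [10] and low-rank optimization [11]. For the squared loss without fusion, the node term of the unified problem is the convex roof of a sum of variances. For one variance, this roof is a quarter of the quantum Fisher information, as conjectured by Tóth and Petz [12] and proved by Yu [13]. For several variances, summing gives a lower bound; see [14]. Thm. 4.3(b) uses Yu's decomposition, and Thm. 4.3(c) adapts the factor-two argument of Albarelli et al. [15]. Our main contributions are the hardness and recovery theorems.

## 3 Problem setup: The unified problem and its known guarantee

### 3.1 Graph and node parameters

The $n$ nodes form $K\ge2$ latent classes $\mathcal C_1,\dots,\mathcal C_K$ of size $n_0=n/K$. The adjacency matrix $A$ has unit diagonal. We write $J$ for an all-ones matrix and $\bar A=2A-J$. The partition matrix is $L^\star=\sum_i\mathbf 1_{\mathcal C_i}\mathbf 1_{\mathcal C_i}^\top$. The projector $P=I-L^\star/n_0$ centers each class and has diagonal blocks $P_i$. Unmarked norms are Euclidean or spectral.

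**Graph parameters.** Let $M=|A-L^\star|$ entrywise, with blocks $M_{ij}$. Let $\bar\rho_{ij}$ be the mean entry of $M_{ij}$, and let $\delta_{ij}$ be the largest deviation of a row mean of $M_{ij}$ from $\bar\rho_{ij}$. The misconnection rate is $p_{\max}=\max_{i,j}(\bar\rho_{ij}+2\delta_{ij})$. Throughout, $p_{\max}\le p<1/4$ and $b=p/(1-p)$.

**Node losses.** Each node has a proper closed $m$-strongly convex loss $f_v$, and the losses share a domain $\Theta\subseteq\mathbb R^d$. Thus $\tilde f_v=f_v-\frac m2\|\cdot\|^2$ is convex. Observed labels enter through the losses. The *squared loss* is $f_v(\theta)=\frac12\|x_v-\theta\|^2$, with $m=1$ and $\Theta=\mathbb R^d$. For $\gamma\ge0$, the fusion penalty is
$$\operatorname{Fus}(\theta)=\frac\gamma n\sum_{u<v}\|\theta_u-\theta_v\|.$$

The *biased centroids* $\theta_1^\star,\dots,\theta_K^\star$ minimize $\sum_vf_v(\theta_v)+\operatorname{Fus}(\theta)$ over class-wise constant assignments. We write $\theta_v^\star=\theta_i^\star$ for $v\in\mathcal C_i$, and $c_i$ for the centroid at $\gamma=0$.

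**Within-class variability.** As in [1], we fix subgradients $g_{ij}=-g_{ji}$ of the norm at $\theta_i^\star-\theta_j^\star$, and $s_v\in\partial f_v(\theta_v^\star)$, such that
$$\frac1{n_0}\sum_{v\in\mathcal C_i}s_v=-\omega_i,\qquad \omega_i=\frac\gamma K\sum_{j\ne i}g_{ij}.$$
The variability $\rho$ is the largest value of $\|s_u-s_v\|$ within a class. For the squared loss, $\rho$ is the largest class diameter and $c_i$ is the class mean.

### 3.2 The unified problem and perfect recovery

Let $\mathcal B'$ be the set of positive semidefinite, entrywise nonnegative matrices with unit diagonal. For $\mu>0$, the unified problem optimizes over finite families of atoms $(w_a,t_a)\in\mathbb R^n\times\Theta$:
$$
\begin{aligned}
\min\quad&\|L-A\|_1+\mu n\Big(\sum_{a,v}w_{a,v}^2f_v(t_a)+\operatorname{Fus}(\theta)\Big)\\
\text{s.t.}\quad&L=\sum_aw_aw_a^\top\in\mathcal B',\qquad\theta_v=\sum_aw_{a,v}^2t_a .
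\end{aligned}\tag{U}
$$
Here $w_a$ absorbs the atom weight of [1]. On $\mathcal B'$, the entrywise norm $\|L-A\|_1$ equals $-\langle\bar A,L\rangle$ plus a constant.

**Definition 3.1 (Perfect recovery).** The *perfect recovery solution* consists of the atoms $(\mathbf 1_{\mathcal C_i},\theta_i^\star)$. Perfect recovery holds if this solution is a minimizer and the $\theta_i^\star$ are distinct, as decoding requires. We call it the *unique* minimizer if it is optimal and every minimizer has $L=L^\star$ and $\theta_v=\theta_v^\star$.

### 3.3 The known guarantee

Define the scaled residual and the scaled centroid gaps
$$r=\sqrt{\frac{K\mu}{2m}}\Big(\rho-\frac\gamma K\Big)_+,\qquad\Delta_{ij}=\sqrt{\frac{K\mu m}2}\,\|\theta_i^\star-\theta_j^\star\|,\qquad\Delta_{\min}=\min_{i\ne j}\Delta_{ij}.$$
Set $s=1-4p-r^2$ and, for $s>0$, $h=((K-1)b-s)_+(s+b)/s$.

The hypothesis of [1, Thm. 5.5] implies that $s>0$ and that one of the following holds:
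$$s\ge(K-1)b,\tag{1}$$
$$\Delta_{\min}>2\sqrt{1-4p}+2\sqrt h.\tag{2}$$
This is the content of [1, App. C.5], with the budget there set to its most favorable value $r^2$. The separation-to-variability ratio is $\mathrm{SVR}=\min_{i\ne j}\|c_i-c_j\|/\rho$.

## 4 Complexity of the unified problem

All proofs for this section are in App. A.

### 4.1 Hardness next to the certified region

**Theorem 4.1.** *Fix a rational $\varepsilon\in(0,1)$. Given a graph $\Gamma$ and an integer $k$, one can construct in polynomial time a balanced partition and an instance of* (U), *with squared loss, $\gamma=0$ and $\mu=2/n$, that have the following properties.*

- *(a) Every class is a clique, the class means are distinct, and $Kp_{\max}\le\varepsilon$. The features are rational, with polynomially bounded numerators and denominators.*
- *(b) Condition* (1) *holds strictly when $\mu$ is replaced by $(1-\varepsilon)\mu$.*
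- *(c) If $\Gamma$ has no $k$-clique, the perfect recovery solution is a minimizer. Otherwise, some feasible point improves on it by at least $1/n$.*

*Hence computing the value of* (U) *within $1/(3n)$ is strongly NP-hard, and deciding perfect recovery of a given partition is coNP-hard.*

In particular, unless P = NP, no efficiently checkable condition is both necessary and sufficient for perfect recovery by (U).

**Remark 4.2.** Hardness of the value persists for every fixed $\gamma>0$. Multiply the features by $T$ and divide $\mu$ by $T^2$. This preserves the objective without fusion. The fusion contribution is nonnegative, and at the improving point of App. A.1 it is below $1/(10n)$ for polynomially large $T$.

### 4.2 A semidefinite relaxation

For each coordinate $k\le d$, we retain only the moments
$$Y_k=\sum_at_{a,k}\,w_aw_a^\top,\qquad W_k=\sum_at_{a,k}^2\,w_aw_a^\top.\tag{3}$$
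This gives a problem in symmetric $n\times n$ matrices $L,Y_k,W_k$:
$$
\begin{aligned}
\min\quad&\|L-A\|_1+\mu n\Big(\frac m2\sum_k\operatorname{tr}W_k+\sum_v\tilde f_v(\theta_v)+\operatorname{Fus}(\theta)\Big)\\
\text{s.t.}\quad&L\in\mathcal B',\qquad\begin{pmatrix}L&Y_k\\Y_k&W_k\end{pmatrix}\succeq0,\qquad\theta_{v,k}=(Y_k)_{vv}.
\end{aligned}\tag{R}
$$
Problem (R) is convex, has $O(dn^2)$ variables, and evaluates each loss at one point. For the squared loss, it is a semidefinite program of polynomial size.

**Theorem 4.3.**

- *(a) The map* (3) *sends feasible points of* (U) *to feasible points of* (R) *without increasing the objective. It preserves the objective at the perfect recovery solution.*
- *(b) For the squared loss and $d=1$, the two problems have the same value for all $\mu$ and $\gamma$. A minimizer of* (R) *yields a minimizer of* (U) *with $n$ atoms.*
- *(c) For the squared loss and any $d$, a feasible point of* (R) *yields $n$ explicit atoms with the same $L$ and at most three times the objective. If $\gamma=0$, the factor is two.*

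By (a), every recovery guarantee for (R) is also one for (U).

**Remark 4.4 (Quantum Fisher information).** Take the squared loss and $\gamma=0$, and let $X_k=\operatorname{diag}(x_{v,k})_v$. Minimizing over $Y_k,W_k$ turns the bracket in (R) into $\frac18\sum_kF(L,X_k)$, where
$$F(L,X)=2\sum_{\lambda_a+\lambda_{a'}>0}\frac{(\lambda_a-\lambda_{a'})^2}{\lambda_a+\lambda_{a'}}\,X_{aa'}^2 .$$
Here the $\lambda_a$ are the eigenvalues of $L$, and $X$ is written in its eigenbasis. This is the quantum Fisher information. At a partition matrix, the resulting penalty equals the $k$-means cost.

## 5 Recovery from graph structure and node information in polynomial time

All proofs for this section are in Apps. B and C.

### 5.1 Recovery guarantee

Each pair of classes carries graph noise of size at most $b$. Our certificate assigns the pair a coupling $\chi_{ij}$, which uses the centroid gap to cancel some of this noise. The couplings have a quadratic price $\eta$.

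**Theorem 5.1.** *Suppose there are $\eta\ge0$, $c\ge0$ and $\chi_{ij}=\chi_{ji}\ge0$ such that, for every class $i$,*
$$\sum_{j\ne i}\chi_{ij}^2\le\eta,\qquad \eta+\sum_{j\ne i}\big(b+\eta-(\Delta_{ij}-2r)\chi_{ij}\big)_+\le s-c.\tag{4}$$
*Then the perfect recovery solution minimizes* (R) *and* (U). *If $c>0$, it is the unique minimizer, and every feasible point within $n_0\varepsilon$ of the optimal value satisfies*
$$\max_{u,v}|L_{uv}-L^\star_{uv}|\le2\varepsilon+3\sqrt{\varepsilon/c}.$$

So when $c>0$, it suffices to solve (R) approximately and round the entries of $L$. Equal couplings already improve on the known guarantee.

**Corollary 5.2.** *Let $s>0$. The perfect recovery solution minimizes* (R) *if* (1) *holds, or if* (1) *fails and*
$$\Delta_{\min}\ge2r+(1+\vartheta)\sqrt h,\qquad\vartheta=\frac{Ks}{(K-1)(s+b)}<1.\tag{5}$$
*It is the unique minimizer if the applicable inequality is strict.*

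Both terms on the right of (5) are strictly smaller than their counterparts in (2). For the example in [1], with $K=10$, $p=0.15$ and $r^2=0.25$, the required SVR falls from about $9.6/m$ to $7.35/m$.

### 5.2 The worst-case threshold

Unequal couplings exploit the whole arrangement of centroids. For $\rho>0$, measured at $\gamma=0$, define the *overlap*
$$\mathcal N=\max_i\sum_{j\ne i}\frac{\rho^2}{\rho^2+m^2\|c_i-c_j\|^2}.$$
It is a soft count of the classes that resemble a given class. Nearby classes count almost fully, and distant classes are discounted by their squared distance.

**Theorem 5.3.** *If*
$$p\,\mathcal N\le\frac{(1-4p)^2}{90},$$
*then the perfect recovery solution is the unique minimizer of* (R) *for $\gamma=0$ and $\mu=m(1-4p)/(K\rho^2)$.*

The converse holds for every arrangement of means, and it allows the unified problem any choice of its parameters.

**Theorem 5.4.** *Consider the squared loss. Fix any $c_1,\dots,c_K\in\mathbb R^d$, $\rho>0$ and $0<p<1/4$ with*
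$$\mathcal N\ge\frac1p+2\pi.$$
*There is an instance with these class means, class diameter $\rho$ and $p_{\max}\le p$ on which* (U) *fails to achieve perfect recovery for every $\mu>0$ and $\gamma\ge0$.*

**Corollary 5.5.** *For the squared loss, fix distinct class means and $\rho>0$. Let $p_{\rm U}$ be the supremum of those $p\le1/8$ for which every instance with these parameters and $p_{\max}\le p$ is perfectly recovered by* (U) *for some $(\mu,\gamma)$. Define $p_{\rm R}$ likewise for* (R). *Then*
$$\min\Big\{\frac18,\frac1{360\,\mathcal N}\Big\}\le p_{\rm R}\le p_{\rm U}\le\min\Big\{\frac18,\frac2{\mathcal N}\Big\}.$$

The graph-only guarantee of [1] tolerates noise of order $1/K$. Node information therefore replaces the number of classes by their overlap, and passing to (R) costs at most a constant factor.

**Remark 5.6 (Overlapping classes).** Above the graph-only threshold, the condition in [1, Cor. 5.6] requires $\mathrm{SVR}>2/m$. Thm. 5.3 needs no minimum separation. For the squared loss, place the means on a line with spacing $\rho/\ell$, where $\ell\ge1$. Then $\mathrm{SVR}=1/\ell$ and $\mathcal N\le\pi\ell$. So (R) tolerates noise of order $1/\ell$ for every $K$.

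**Remark 5.7 (Dimension).** Comparing volumes shows that the $j$-th nearest centroid to $c_i$ is at distance at least $\frac13j^{1/d}\rho\,\mathrm{SVR}$. Hence
$$\mathcal N\le\frac9{(m\,\mathrm{SVR})^{2}}\sum_{j<K}j^{-2/d}.$$
For fixed $p>0$, $m$ and $d$, an SVR of order $1$, $\sqrt{\log K}$ and $K^{1/2-1/d}$ thus suffices for $d=1$, $d=2$ and $d\ge3$, respectively. The bound in [1, Cor. 5.6] has order $\sqrt K$ in every dimension. For the squared loss, Thm. 5.4 applied to a cubic grid shows that our orders are optimal.

**Conclusion.** The unified problem is NP-hard, but a semidefinite relaxation exceeds its known strongly convex guarantee. For the squared loss, the relaxation also matches its worst-case noise tolerance up to a constant. Our results do not cover the losses without strong convexity that [1, Thm. 5.1] allows. The hard instances have growing $d$ and $K$, and we have not determined the best constants in Cor. 5.5.

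## References

[1] F. Shahriari-Mehr, J. Aliakbari, A. Graell i Amat, A. Panahi. When graph structure provably helps classification: Non-asymptotic recovery guarantees. arXiv:2508.20231.

[2] R. Korlakai Vinayak, S. Oymak, B. Hassibi. Graph clustering with missing data: Convex algorithms and analysis. NeurIPS, 2014.

[3] A. Panahi, D. Dubhashi, F. Johansson, C. Bhattacharyya. Clustering by sum of norms: Stochastic incremental algorithm, convergence and cluster recovery. ICML, 2017.

[4] B. Yan, P. Sarkar. Covariate regularized community detection in sparse graphs. J. Amer. Statist. Assoc., 2021.

[5] G. Braun, H. Tyagi, C. Biernacki. An iterative clustering algorithm for the contextual stochastic block model with optimality guarantees. ICML, 2022.

[6] V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. Found. Comput. Math., 2012.

[7] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math., 1965.

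[8] Y. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.

[9] L. Conlon et al. Deciding the attainability of the multiparameter quantum Fisher information is NP-hard. arXiv:2609.35975.

[10] L. Jacob, F. Bach, J.-P. Vert. Clustered multi-task learning: A convex formulation. arXiv:0809.2085.

[11] D. Bertsimas, R. Cory-Wright, J. Pauphilet. A new perspective on low-rank optimization. Math. Program., 2023.

[12] G. Tóth, D. Petz. Extremal properties of the variance and the quantum Fisher information. arXiv:1109.2831.

[13] S. Yu. Quantum Fisher information as the convex roof of variance. arXiv:1302.5311.

[14] G. Tóth, J. Pitrik. Quantum Fisher information and separable energy minima in spin systems. arXiv:2605.03022.

[15] F. Albarelli, D. Branford, J. Rubio. Measurement incompatibility in Bayesian multiparameter quantum estimation. arXiv:2511.16645.

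[16] J. Schrieffer, P. Wolff. Relation between the Anderson and Kondo Hamiltonians. Phys. Rev., 1966.

## A Proofs for the Complexity Results

### A.1 Proof of Theorem 4.1

Let $\Gamma$ have vertex set $[N]$ and edge set $E$. We may assume $N\ge8$, $E\ne\emptyset$ and $3\le k\le N$. The Motzkin–Straus theorem [7] states that the maximum of $\sum_{ij\in E}\pi_i\pi_j$ over probability vectors $\pi$ is $\frac12(1-1/\omega(\Gamma))$, where $\omega(\Gamma)$ is the clique number.

**Step 1: a quartic on a subspace.** Let $\mathcal I=[N]\cup E$ and
$$\mathcal W=\{z\in\mathbb R^{\mathcal I}:z_{ij}=(z_i+z_j)/N^2\text{ for all }ij\in E\}.$$
In $\mathbb R^E$, set $y_e=N^4\mathbf e_e$ for $e\in E$, and $y_i=-\sum_{e\ni i}\mathbf e_e$ for $i\in[N]$. Define $\psi(\pi)=\|\sum_{\alpha\in\mathcal I}\pi_\alpha y_\alpha\|^2$. Since $\|y_\alpha\|^2\le N^8$, this function is $2N^8$-Lipschitz in $\ell_1$ on the simplex.

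For $z\in\mathcal W$ with entrywise square $z^2$, we have $\psi(z^2)=4\sum_{ij\in E}z_i^2z_j^2$. Put $\nu=2(1-\frac1{k-1})$.

- If $\Gamma$ has no $k$-clique, then $\psi(z^2)\le\nu$ for every unit $z\in\mathcal W$.
- Otherwise, take $z_i=k^{-1/2}$ on a $k$-clique and $z_i=0$ on the other vertices. The corresponding $z\in\mathcal W$ is nonnegative and has $\|z\|^2\le1+2/N^3$. After normalization,
$$\psi(z^2)\ge2\Big(1-\frac1k\Big)-\frac8{N^3}\ge\nu+\frac1{N^2}.$$

**Step 2: enforcing the subspace with a sign matrix.** Let $\Pi$ be the orthogonal projector onto $\mathcal W$, and set
$$\lambda=18N^{18},\qquad S=\tfrac12\big(\Pi+\lambda^{-1}\operatorname{diag}(\|y_\alpha\|^2)\big).$$
The entries of $S$ are rational and lie in $[-1,1]$. Choose a prime $q$ between $10^6N^{44}$ and twice that number. Set $\sigma=q^2/(2\lambda)$ and $K=|\mathcal I|q^2$.

Lemma D.2 gives a symmetric $K\times K$ matrix $B$, with zero diagonal and $\pm1$ entries elsewhere, such that
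$$\beta:=\|B-S\otimes J_{q^2}\|\le3N^2q^{3/2}\le\frac\sigma{4N^2}-4.\tag{6}$$
For each index $i\in[K]$ in block $\alpha$, let $\hat y_i=\sqrt\sigma\,y_\alpha$. Note that $\sqrt\sigma=q/(6N^9)$ is rational. For unit $\xi\in\mathbb R^K$, define
$$V(\xi)=\xi^\top B\xi-\min_{t}\sum_i\xi_i^2\|\hat y_i-t\|^2 .$$

Let $\pi_\alpha$ be the sum of $\xi_i^2$ over block $\alpha$, and let $z_\alpha$ be the sum of $\xi_i/q$ over that block. Then $z_\alpha^2\le\pi_\alpha$. Up to an error of at most $\beta$, the value $V(\xi)$ equals
$$\sigma\Big(\lambda\|\Pi z\|^2+\psi(\pi)-\sum_\alpha(\pi_\alpha-z_\alpha^2)\|y_\alpha\|^2\Big).\tag{7}$$

Suppose $\Gamma$ has no $k$-clique, and write $\|\Pi z\|^2=1-\delta^2$. There is a unit $z'\in\mathcal W$ such that $\xi'=z'\otimes\mathbf 1/q$ satisfies $\langle\xi,\xi'\rangle=\sqrt{1-\delta^2}$. By Cauchy–Schwarz,
$$\|\pi-z'^2\|_1\le\|\xi-\xi'\|\,\|\xi+\xi'\|=2\delta.$$
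The bracket in (7) is therefore at most
$$\lambda+\nu+4N^8\delta-\lambda\delta^2\le\lambda+\nu+\frac1{4N^2}.$$
If $\Gamma$ has a $k$-clique, take $\xi=z\otimes\mathbf 1/q$ with $z$ from Step 1. The bracket is then at least $\lambda+\nu+1/N^2$.

Set $c=\lfloor\sigma(\lambda+\nu+\frac1{2N^2})\rfloor$, so that $0<c\le K$. By (6),
$$
\begin{aligned}
\text{no $k$-clique}&\ \Longrightarrow\ V(\xi)\le c-3\ \text{ for all unit }\xi,\\
\text{a $k$-clique}&\ \Longrightarrow\ V(\xi)\ge c+4\ \text{ for some unit }\xi\ge0.
\end{aligned}\tag{8}
$$

**Step 3: the instance.** Let $\rho=\lceil8K/\varepsilon\rceil$ and $n_0=\rho^2+c$. Each class $\mathcal C_i$ is a clique with one distinguished node $o_i$. Join $o_i$ to $o_j$ when $B_{ij}=1$, and add no other edges. The features lie in $\mathbb R^E\times\mathbb R^K$:
$$x_{o_i}=(\hat y_i,0),\qquad x_v=(\hat y_i,\rho\,\mathbf e_i)\quad\text{for }v\in\mathcal C_i\setminus\{o_i\}.$$
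The class means are distinct, each class has diameter $\rho$, and $p_{\max}\le p:=3/n_0$. This proves (a).

With $\mu=2/n$, we have $r^2=\rho^2/n_0<1$. Also $4p+(K-1)b\le8K/n_0<\varepsilon$. Since $r^2$ is proportional to $\mu$, this proves (b).

For any feasible point, the objective minus that of the perfect recovery solution is
$$-\langle\bar A,L-L^\star\rangle+\sum_{a,v}w_{a,v}^2\big(\|x_v-t_a\|^2-\|x_v-\theta_v^\star\|^2\big).\tag{9}$$

**Step 4: no clique implies optimality.** Let $\phi_i=P\mathbf e_{o_i}/\|P\mathbf e_{o_i}\|$ and $\xi_{a,i}=\langle\phi_i,w_a\rangle$. We bound three parts of (9).

First, the diagonal blocks of the graph term contribute exactly $n_0\langle P,L\rangle=n_0\sum_a\|Pw_a\|^2$.

Second, let $Z=\frac{n_0}{n_0-1}\sum_{i\ne j}B_{ij}\phi_i\phi_j^\top$. Its entry at $(o_i,o_j)$ is $B_{ij}$, and all its entries lie in $[-1,1]$. So $Z\ge\bar A$ entrywise between classes. Since $L\ge0$, the off-diagonal blocks contribute at least
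$$-\langle Z,L\rangle\ge-\sum_a\big(\xi_a^\top B\xi_a+\|\xi_a\|^2\big),$$
where we used $\|B\|\le K\le n_0-1$.

Third, write $t_a=(t_a',t_a'')$. In the node term, the $\mathbb R^E$ coordinates of atom $a$ contribute at least $\sum_i\xi_{a,i}^2\|\hat y_i-t_a'\|^2$. By (16), applied in each class, its $\mathbb R^K$ coordinates contribute at least $-\rho^2\|Pw_a\|^2$.

Now use $n_0-\rho^2=c$ and $\|Pw_a\|\ge\|\xi_a\|$. The difference (9) is at least
$$\sum_{a:\,\xi_a\ne0}\|\xi_a\|^2\big(c-1-V(\xi_a/\|\xi_a\|)\big),$$
which is nonnegative by (8).

**Step 5: a clique gives an improvement.** Take a unit $\xi\ge0$ with $V(\xi)\ge c+4$, and let $t'$ attain the minimum in $V(\xi)$. In the $i$-th ideal atom, lower the entry at $o_i$ to $\sqrt{1-\xi_i^2/n_0}$. Add the atom $n_0^{-1/2}\sum_i\xi_i\mathbf e_{o_i}$ with parameter $(t',0)$. All entries are nonnegative and $L_{vv}=1$, so this point is feasible.

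Since $2(1-\sqrt{1-u})\le u+u^2$ on $[0,1]$, the within-class graph cost is at most $(n_0-1)(n_0^{-1}+n_0^{-2})\le1$. Also $\|x_{o_i}-\theta_i^\star\|^2=\rho^2(1-1/n_0)^2\ge\rho^2-2$. Hence (9) is at most
$$1-\frac{V(\xi)+\rho^2-2}{n_0}=\frac{c+2-V(\xi)}{n_0}\le-\frac2{n_0}.$$
This proves (c). The objective of the perfect recovery solution is explicitly computable, so the hardness claims follow from the NP-hardness of Clique. ∎

### A.2 Proof of Theorem 4.3 and Remark 4.4

**Part (a).** Under (3), the block matrix in (R) is the sum of the outer products of the vectors $(w_a,t_{a,k}w_a)$. Moreover, $\sum_k\operatorname{tr}W_k=\sum_{a,v}w_{a,v}^2\|t_a\|^2$. Jensen's inequality gives $\tilde f_v(\theta_v)\le\sum_aw_{a,v}^2\tilde f_v(t_a)$. Equality holds at the perfect recovery solution. It holds everywhere for the squared loss, since $\tilde f_v$ is then affine.

**Part (b).** For a feasible point of (R), let $G=L^{1/2}$ and $T_k=G^+Y_kG^+$, where $G^+$ is the pseudoinverse. The Schur complement criterion gives $Y_k=GT_kG$ and $W_k\succeq GT_k^2G$.

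For $d=1$, diagonalize $T_1=\sum_at_au_au_a^\top$ in an orthonormal basis. The atoms $(Gu_a,t_a)$ reproduce $L$ and $Y_1$, and their second moment is $GT_1^2G$. So their objective is no larger.

**Part (c).** For the squared loss, twice the relaxed loss is at least $\sum_k\|T_kG-GX_k\|_F^2$, with equality if $W_k=GT_k^2G$.

Work in an eigenbasis of $G$, with eigenvalues $g_a$. For symmetric $T$ and $X$, the entries $(a,a')$ and $(a',a)$ of $TG-GX$ satisfy
$$(T_{aa'}g_{a'}-g_aX_{aa'})^2+(T_{aa'}g_a-g_{a'}X_{aa'})^2\ge\frac{(g_a^2-g_{a'}^2)^2}{g_a^2+g_{a'}^2}X_{aa'}^2\ge(g_a-g_{a'})^2X_{aa'}^2,$$
with $0/0=0$. The middle term is the minimum over $T_{aa'}$, which proves Remark 4.4. Summing gives
$$\|GX-XG\|_F^2\le2\|TG-GX\|_F^2.\tag{10}$$

If $\gamma=0$, use the atoms $(G\mathbf e_u,x_u)$. Twice their loss is $\sum_k\|GX_k-X_kG\|_F^2$, so (10) gives the factor two.

In general, use the atoms $(G\mathbf e_u,\theta_u)$. The new node parameters arise from the old ones through the doubly stochastic matrix $(G_{uv}^2)$. The fusion penalty is convex and permutation invariant, so it does not increase.

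Let $\Lambda_k=\operatorname{diag}(\theta_{v,k})_v$. Since $Y_k-L\Lambda_k$ has zero diagonal,
$$\|T_kG-GX_k\|_F^2=\|T_kG-G\Lambda_k\|_F^2+\|G(X_k-\Lambda_k)\|_F^2 .$$
Applying (10) to $\Lambda_k$ and then Cauchy–Schwarz gives
$$\|GX_k-\Lambda_kG\|_F^2\le\big(\|G(X_k-\Lambda_k)\|_F+\sqrt2\,\|T_kG-G\Lambda_k\|_F\big)^2\le3\|T_kG-GX_k\|_F^2 .$$
The left side, summed over $k$, is twice the loss of the new atoms. ∎

## B Proofs for the Recovery Guarantee

### B.1 Proof of Theorem 5.1

Fix a feasible point of (R). Let $\mathrm{gap}$ be its objective minus that of the perfect recovery solution, divided by $n_0$. We may assume $\chi_{ij}=0$ whenever $\Delta_{ij}\le2r$, since this change preserves (4).

The multipliers in Steps 1 and 2 are those of [1]. Steps 3 and 4 construct the new certificate.

**Step 1: the graph term.** Define $Z$ by
$$Z_{ii}=-P_i\big(2M_{ii}+(1-2p)n_0I\big)P_i,\qquad Z_{ij}=\frac{P_iM_{ij}P_j}{1-p}\quad(i\ne j).$$
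Centering subtracts from $M_{uv}$ its row and column means within the block, and adds back the block mean. Hence
$$(PMP)_{uv}\ge M_{uv}-\bar\rho_{ij}-\delta_{ij}-\delta_{ji}\ge M_{uv}-p.$$
It follows that $Z_{uv}\le\bar A_{uv}$ for distinct nodes of one class, and $Z_{uv}\ge\bar A_{uv}$ between classes. Since $\langle Z,L^\star\rangle=0$,
$$-\langle\bar A,L-L^\star\rangle=\langle Z-\bar A,L-L^\star\rangle-\langle Z,L\rangle,\tag{11}$$
and every summand of the first inner product on the right is nonnegative.

The row and column sums of $M_{ij}$ are at most $pn_0$, so $\|M_{ij}\|\le pn_0$. Therefore
$$-Z_{ii}/n_0\succeq(1-4p)P_i,\qquad\|Z_{ij}\|/n_0\le b.\tag{12}$$

**Step 2: linearizing the node term.** Between classes, use the fusion subgradients $g_{vu}=g_{ij}$. Within a class, use $g_{vu}=-\zeta(s_v-s_u)$, where $\zeta=\min\{1/\rho,K/\gamma\}$, or $\zeta=0$ if $\rho=0$. These vectors are antisymmetric and have norm at most one. For $v\in\mathcal C_i$, the residual is
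$$\tau_v:=s_v+\frac\gamma n\sum_{u\ne v}g_{vu}=\Big(1-\frac{\gamma\zeta}K\Big)(s_v+\omega_i).$$
In each class, the residuals sum to zero and have diameter at most $(\rho-\gamma/K)_+$.

We have $s_v-m\theta_v^\star\in\partial\tilde f_v(\theta_v^\star)$. So the bracket in (R) exceeds its ideal value by at least
$$\frac m2\sum_k\operatorname{tr}W_k-\frac m2\sum_v\|\theta_v^\star\|^2+\sum_v\langle\tau_v-m\theta_v^\star,\theta_v-\theta_v^\star\rangle.$$
Set $\sigma=\sqrt{K\mu m/2}$, $D_k=\sigma\operatorname{diag}(\theta_{v,k}^\star)_v$ and $E_k=-\frac\sigma m\operatorname{diag}(\tau_{v,k})_v$. Multiply the last display by $\mu n/n_0=K\mu$ and use $L_{vv}=1$. The node contribution to $\mathrm{gap}$ is then at least
$$\sum_k\Big(\sigma^2\operatorname{tr}W_k-2\sigma\langle D_k+E_k,Y_k\rangle+\langle D_k^2+2D_kE_k,L\rangle\Big).\tag{13}$$

**Step 3: completing a matrix square.** Let $C_k$ be any matrix with $C_k+C_k^\top=2E_k$. Multiply the $k$-th block constraint of (R) by $(D_k+C_k,\,-\sigma I)$ on the left and by its transpose on the right, and take the trace. Since $Y_k$ is symmetric, this gives
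$$\sigma^2\operatorname{tr}W_k-2\sigma\langle D_k+E_k,Y_k\rangle\ge-\langle(D_k+C_k)^\top(D_k+C_k),L\rangle.$$
Thus (13) is at least $\langle H,L\rangle$, where
$$H=\sum_k(D_kC_k^\top-C_k^\top D_k)-Q,\qquad Q=\sum_kC_k^\top C_k.$$

The antisymmetric part of $C_k$ is free. We use it to cancel the coupling between classes, in the manner of a Schrieffer–Wolff transformation [16].

Let $\mathcal U$ be the compact convex set of symmetric matrices $U=PUP$ with $U_{ii}=0$ and $\|U_{ij}\|\le\chi_{ij}$. Let $\nu_{ij}$ be the unit vector along $\theta_j^\star-\theta_i^\star$, or zero if these centroids coincide. For $U\in\mathcal U$, take
$$C_k=N_k+\Omega_k,\qquad N_k=(2I-P)E_kP,\qquad(\Omega_k)_{ij}=\nu_{ij,k}U_{ij}.$$
The matrix $\Omega_k$ is antisymmetric. By Lemma D.1, applied in each class, $N_k+N_k^\top=2E_k$ and $\sum_kN_k^\top N_k\preceq r^2P$. Since $N_k$ is block diagonal, it commutes with $D_k$. Consequently $H=PHP$ and
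$$H_{ii}=-Q_{ii},\qquad H_{ij}=\Delta_{ij}U_{ij}-Q_{ij}.$$

To bound $Q$, let $w$ be supported on $\mathcal C_j$, and define the stacked vectors $\mathsf N_jw=(N_kw)_k$ and $\mathsf O_jw=(\Omega_kw)_k$. The first is supported on the rows of $\mathcal C_j$ and has norm at most $r\|w\|$. The second vanishes on those rows, and on the rows of $\mathcal C_i$ it has norm at most $\chi_{ij}\|w\|$. In particular, $\|\mathsf O_j\|^2\le\eta$. Since $Q_{ij}=(\mathsf N_i+\mathsf O_i)^\top(\mathsf N_j+\mathsf O_j)$, we obtain
$$Q_{ii}\preceq(r^2+\eta)P_i,\qquad\|Q_{ij}\|\le2r\chi_{ij}+\eta\quad(i\ne j).\tag{14}$$

**Step 4: choosing $U$ as a fixed point.** For $i\ne j$, put $R_{ij}(U)=Z_{ij}/n_0+Q_{ij}$. By (12) and (14),
$$\|R_{ij}(U)\|\le\beta_{ij}:=b+\eta+2r\chi_{ij}.$$
Let $t_{ij}=\min\{1/\Delta_{ij},\chi_{ij}/\beta_{ij}\}$ if $\chi_{ij}>0$, and $t_{ij}=0$ otherwise. The map that replaces each $U_{ij}$ by $t_{ij}R_{ij}(U)$ is continuous and sends $\mathcal U$ into itself. By Brouwer's theorem it has a fixed point, which we use from now on.

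The matrix $\Xi=H-Z/n_0$ satisfies $\Xi=P\Xi P$. Its diagonal blocks satisfy $\Xi_{ii}\succeq(s-\eta)P_i$. Its off-diagonal blocks are $\Xi_{ij}=-(1-\Delta_{ij}t_{ij})R_{ij}(U)$, so
$$\|\Xi_{ij}\|\le(\beta_{ij}-\Delta_{ij}\chi_{ij})_+=\big(b+\eta-(\Delta_{ij}-2r)\chi_{ij}\big)_+ .$$
For a vector $w$ with class blocks $w_i$, condition (4) gives
$$w^\top\Xi w\ge\sum_i\Big(s-\eta-\sum_{j\ne i}\|\Xi_{ij}\|\Big)\|P_iw_i\|^2\ge c\|Pw\|^2.$$
Together with (11), this yields
$$\mathrm{gap}\ge c\langle P,L\rangle+\frac1{n_0}\langle Z-\bar A,L-L^\star\rangle\ge0.\tag{15}$$
So the perfect recovery solution minimizes (R).

**Step 5: stability and uniqueness.** Suppose $c>0$ and $\mathrm{gap}\le\varepsilon$. Write $L$ as the Gram matrix of unit vectors $\ell_v$. Then $\langle P,L\rangle$ is the sum of their squared distances to their class means. By (15), $\|\ell_u-\ell_v\|\le\sqrt{2\varepsilon/c}$ within each class. Hence any two entries of a block of $L$ differ by at most $3\sqrt{\varepsilon/c}$.

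Each diagonal block of $L$ contains the entry $1$. In an off-diagonal block, the entries of $Z-\bar A$ are nonnegative and sum to $n_0^2(1-2\bar\rho_{ij})\ge n_0^2/2$. By (15), that block of $L$ has an entry at most $2\varepsilon$. This proves the stability bound.

At a minimizer we therefore have $L=L^\star$. The range of the symmetric matrix $Y_k$ lies in that of $L^\star$, so $\theta_v$ is class-wise constant. A $2\times2$ principal minor gives $(W_k)_{vv}\ge\theta_{v,k}^2$. The bracket in (R) is thus at least $\sum_vf_v(\theta_v)+\operatorname{Fus}(\theta)$, and strong convexity forces $\theta_v=\theta_v^\star$.

All conclusions transfer to (U) by Thm. 4.3(a). ∎

### B.2 Proof of Corollary 5.2

If (1) holds, take $\eta=0$ and $\chi_{ij}=0$.

Otherwise $e:=(K-1)b-s>0$, which is equivalent to $\vartheta<1$. Take
$$\chi_{ij}=\chi:=\frac1{K-1}\sqrt{\frac{es}{s+b}},\qquad\eta=(K-1)\chi^2.$$
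Then $\eta<s$. So (4) holds with $c=0$ once $e+K\eta\le(K-1)(\Delta_{\min}-2r)\chi$. This inequality reads
$$\Delta_{\min}-2r\ge\frac e{(K-1)\chi}+K\chi=(1+\vartheta)\sqrt h .$$
In both cases, strict inequality allows some $c>0$. ∎

## C Proofs for the Worst-Case Threshold

### C.1 Proof of Theorem 5.3

Write $a=1-4p$ and $u_{ij}=m\|c_i-c_j\|/\rho$. The stated parameters give $r^2=s=a/2$ and $\Delta_{ij}=ru_{ij}$. Take $\eta=ab/2$, so that $\eta\le a/6$ and $b+\eta\le3p/2$.

If $u_{ij}\ge3$, set $\chi_{ij}=(b+\eta)/(r(u_{ij}-2))$. The corresponding positive part in (4) then vanishes. Set $\chi_{ij}=0$ for the other pairs. Since $10(u-2)^2\ge1+u^2$ for $u\ge3$,
$$\sum_{j\ne i}\chi_{ij}^2\le\frac{(3p/2)^2}{a/2}\cdot10\,\mathcal N=\frac{45p^2\mathcal N}a\le\frac{pa}2\le\eta.$$

For each $i$, at most $10\mathcal N$ other classes have $u_{ij}<3$. They contribute at most $15p\mathcal N\le a/6$ to the second sum in (4). Hence (4) holds with $c=a/6$. ∎

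### C.2 Proof of Theorem 5.4

**The instance.** Let $q=\lceil1/p\rceil$ and fix a unit vector $\mathbf f\in\mathbb R^d$. The nodes of $\mathcal C_j$ are the triples $v=(j,l,\sigma_v)$, with $l\in[q]$ and $\sigma_v=\pm1$. Their features are $x_v=c_j+\sigma_v\rho\,\mathbf f/2$. Two nodes are adjacent when they agree in $j$ or in $l$. Then $p_{\max}=1/q\le p$.

Suppose that perfect recovery holds for some $(\mu,\gamma)$, and put $\kappa=K\mu$. Let $i$ be a class attaining the maximum in $\mathcal N$.

**Step 1: distinct centroids force weak fusion.** This is a form of the fusion condition in [3], which we prove directly. With $g_{jj}=0$, stationarity gives $c_j=\theta_j^\star+\frac\gamma K\sum_{k}g_{jk}$. By monotonicity of the subdifferential of the norm,
$$\langle g_{jk}-g_{j'k},\theta_j^\star-\theta_{j'}^\star\rangle\ge0\qquad\text{for all }j,j',k.$$
In particular, $\|\theta_j^\star-\theta_{j'}^\star\|\le\|c_j-c_{j'}\|$.

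For a set $\mathcal S$ of at least two classes, keep only the terms with $k\in\mathcal S$ and use antisymmetry. This gives
$$\sum_{j,j'\in\mathcal S}\langle c_j-c_{j'},\theta_j^\star-\theta_{j'}^\star\rangle\ge\frac{\gamma|\mathcal S|}K\sum_{j,j'\in\mathcal S}\|\theta_j^\star-\theta_{j'}^\star\|.$$
The last sum is positive, so the means in $\mathcal S$ have diameter at least $\gamma|\mathcal S|/K$. Hence the $j$-th nearest mean to $c_i$ is at distance at least $j\gamma/(2K)$. For $\gamma>0$,
$$\mathcal N\le\int_0^\infty\frac{dx}{1+(x\gamma/(2K\rho))^2}=\frac{\pi K\rho}\gamma .$$
Thus, for all $\gamma\ge0$,
$$\rho':=\rho-\gamma/K\ge\rho(1-\pi/\mathcal N)>0.$$

**Step 2: splitting a class bounds $\mu$ from above.** For small $\epsilon>0$, replace the atom of $\mathcal C_i$ by two atoms supported on $\mathcal C_i$:
$$w_v^\pm=\sqrt{(1\pm\epsilon\sigma_v)/2},\qquad t^\pm=\theta_i^\star\pm\alpha\mathbf f,\qquad\alpha=\epsilon\rho'/2.$$
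The terms of the objective change as follows.

- The graph term grows by $\frac{n_0^2}2(1-\sqrt{1-\epsilon^2})$.
- The loss changes by $n_0(\alpha^2-\epsilon\alpha\rho)/2$.
- The node parameters become $\theta_i^\star+\epsilon\alpha\sigma_v\mathbf f$, so the within-class fusion is $n_0\gamma\epsilon\alpha/(2K)$.
- The between-class fusion changes by $O(\epsilon^4)$. It is smooth because the centroids are distinct, and its first-order terms cancel.

The total change is $n_0^2\epsilon^2(2-\kappa\rho'^2)/8+O(\epsilon^4)$. Optimality forces $\kappa\rho'^2\le2$.

**Step 3: mixing classes gives a contradiction.** Set
$$\xi_j=\Big(1+\frac\kappa2\|\theta_i^\star-\theta_j^\star\|^2\Big)^{-1},\qquad\Sigma=\sum_{j=1}^K\xi_j.$$
Starting again from the perfect recovery solution, multiply the $j$-th atom by $\sqrt{1-\epsilon\xi_j^2}$. For each $l\in[q]$, add an atom with parameter $\theta_i^\star$, with entry $\sqrt\epsilon\,\xi_j$ at the nodes $(j,l,\pm1)$ for all $j$, and zero elsewhere. This point is feasible.

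The graph term changes by $\epsilon n_0^2(\sum_j\xi_j^2-\Sigma^2/q)$. The parameter of class $j$ moves by $\epsilon\xi_j^2(\theta_i^\star-\theta_j^\star)$. By stationarity, the first-order change in the fusion penalty cancels the linear part of the change in the loss. Loss and fusion together therefore change by
$$\frac{\epsilon n_0}2\sum_j\xi_j^2\|\theta_i^\star-\theta_j^\star\|^2+O(\epsilon^2).$$
The total change is $\epsilon n_0^2(\Sigma-\Sigma^2/q)+O(\epsilon^2)$, so optimality forces $\Sigma\le q$.

On the other hand, Steps 1 and 2 give
$$\Sigma\ge1+\sum_{j\ne i}\frac{\rho'^2}{\rho'^2+\|c_i-c_j\|^2}\ge1+\Big(1-\frac\pi{\mathcal N}\Big)^2\mathcal N>1+\mathcal N-2\pi\ge1+\frac1p>q.$$
This is a contradiction. ∎

### C.3 Proof of Corollary 5.5

For $p\le1/8$ we have $(1-4p)^2\ge1/4$, so Thm. 5.3 gives the lower bound. The middle inequality follows from Thm. 4.3(a). If $p=2/\mathcal N\le1/8$, then $\mathcal N\ge1/p+8$, and Thm. 5.4 gives the upper bound. ∎

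## D Lemmas

The first lemma is a vector-valued, sum-of-squares version of [1, Lemma D.3], with the same constant.

**Lemma D.1.** *Let $e_1,\dots,e_{n_0}\in\mathbb R^d$ sum to zero and have diameter at most $r$. Set $\Pi=J/n_0$, $P=I-\Pi$, $E_k=\operatorname{diag}(e_{v,k})_v$ and $N_k=(I+\Pi)E_kP$. Then*
$$N_k+N_k^\top=2E_k,\qquad\sum_kN_k^\top N_k\preceq r^2P.$$
*Consequently, for all $w\in\mathbb R^{n_0}$ and $t\in\mathbb R^d$,*
$$\sum_vw_v^2\big(\|e_v-t\|^2-\|e_v\|^2\big)\ge-r^2\|Pw\|^2.\tag{16}$$

*Proof.* We have $N_k=PE_kP+2\Pi E_kP$ and $\Pi E_k\Pi=0$, which give the identity.

For the matrix inequality, it suffices to take $w\perp\mathbf 1$. Then
$$\sum_k\|N_kw\|^2=\sum_vw_v^2\|e_v\|^2+\frac3{n_0}\Big\|\sum_vw_ve_v\Big\|^2 .$$
Since $\sum_vw_v=0$ and $\sum_ve_v=0$, expansion gives
$$\frac1{2n_0}\sum_{u,v}(w_u-w_v)^2\|e_u-e_v\|^2=\sum_vw_v^2\|e_v\|^2+\frac2{n_0}\Big\|\sum_vw_ve_v\Big\|^2+\frac{\|w\|^2}{n_0}\sum_v\|e_v\|^2.$$
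The left side is at most $r^2\|w\|^2$. By Cauchy–Schwarz, the right side is at least $\sum_k\|N_kw\|^2$.

Finally, the left side of (16) equals $\sum_k\|t_kw-N_kw\|^2-\sum_k\|N_kw\|^2$. ∎

The second lemma is a standard character-sum construction.

**Lemma D.2.** *Let $S\in[-1,1]^{\ell\times\ell}$ be symmetric and rational, and let $q$ be prime. In time polynomial in $q$ and the size of $S$, one can construct a symmetric matrix $B$, with zero diagonal and $\pm1$ entries elsewhere, such that $\|B-S\otimes J_{q^2}\|\le3\ell q^{3/2}$.*

*Proof.* For each pair $\alpha,\alpha'\le\ell$, choose $\varphi_{\alpha\alpha'}=\varphi_{\alpha'\alpha}:\mathbb F_q\to\{\pm1\}$ with mean within $1/q$ of $S_{\alpha\alpha'}$. Index the rows and columns of block $(\alpha,\alpha')$ by $\mathbb F_q^2$. Give it the entry $\varphi_{\alpha\alpha'}(a+a'+xx')$ at position $((a,x),(a',x'))$.

Let $\omega$ be a primitive $q$-th root of unity. By Fourier expansion, the block equals
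$$\sum_{k\in\mathbb F_q}\hat\varphi(k)\,\big(\omega^{k(a+a')}\big)_{a,a'}\otimes\big(\omega^{kxx'}\big)_{x,x'},\qquad|\hat\varphi(k)|\le1.$$
The term $k=0$ is within $q$ of $S_{\alpha\alpha'}J_{q^2}$ in norm. The first factors have norm $q$, and for distinct $k$ their row spaces are orthogonal, as are their column spaces. For $k\ne0$, the second factor has norm $\sqrt q$. So the terms with $k\ne0$ sum to a matrix of norm at most $q^{3/2}$.

Each block thus has error at most $2q^{3/2}$, and the whole matrix has error at most $2\ell q^{3/2}$. Setting the diagonal to zero adds at most one. ∎
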